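\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[The worst case investor under transaction costs]{The worst case investor under transaction costs: an exact guarantee and the value of one more bond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Zawisza's game with a Hull--White interest rate and unrestricted drift uncertainty, the optimal portfolio replicates a zero-coupon bond. We ask how much of its value survives a proportional transaction cost $\eps$. For an invertible volatility matrix we compute the value for every $\eps>0$. It is positive exactly when the frictionless weights have finite variation and involve neither short sales nor borrowing. Even then the investor loses the whole excess growth of that portfolio, however small $\eps$ is. In a one-factor market with smooth coefficients and $m\ge2$ bonds maturing after the horizon, the loss instead vanishes with $\eps$, and its exact order is $\eps^{1-2^{1-m}}$. If the drift distortion is confined to a fixed, sufficiently large interval, the order is $\eps^{1-2^{-m}}$.
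\end{abstract}

\maketitle

\section{Introduction}

We study an investor who maximizes expected utility under the worst of a family of equivalent measures, and who pays a bid--ask spread. The game without the spread was solved by Zawisza \cite{Z} for the Hull--White interest rate. He found that the investor holds risky assets even when nothing is known about their drifts. His saddle point has a simple meaning: the portfolio replicates the zero-coupon bond maturing at the horizon $T$, and the worst case measure is the $T$-forward measure. That bond need not be traded, and in the example of \cite{Z} it is produced by continuous rebalancing between a longer bond and the bank account. It is therefore natural to ask what the investor can still guarantee when each trade costs a fraction of about $\eps$, and whether further bonds, which are redundant without costs, would help.

Theorem \ref{exact} answers the first question under the assumptions of \cite{Z}, for any number of assets and any $\eps>0$. If the frictionless weights stay in the unit simplex and have finite variation, the logarithmic loss is the integrated excess growth rate of Fernholz and Shay \cite{FS} plus $\eps$ times the total movement of the weights. Otherwise nothing can be guaranteed. Theorem \ref{rates} answers the second question for one Brownian motion and $C^1$ volatilities. With $2,3,4,\dots$ bonds maturing after $T$, the loss has the exact order
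\[
\eps^{1/2},\quad \eps^{3/4},\quad \eps^{7/8},\quad\dots
\]
The theorem also gives the order when drift distortions are bounded by $R$, uniformly in all sufficiently large $R$. At the level of exponents, a fixed bound on the drift is worth exactly one more bond.

With unrestricted uncertainty our problem amounts to super-replication of the $T$-bond. For European claims in nondegenerate models, the cheapest super-replicating strategy under transaction costs is to buy and hold; see Soner, Shreve and Cvitani\'c \cite{SSC}, Bouchard and Touzi \cite{BT}, and Guasoni, R\'asonyi and Schachermayer \cite{GRS}. Bentahar and Bouchard \cite{BB} allow some assets to be traded free of cost. Our discounted claim is path dependent, and the closest result is that of Dolinsky and Soner \cite{DS}. For one risky asset with conditional full support and a class of Lipschitz claims, they identify the price with the model-free price and give a dual representation. Theorem \ref{exact} supplies a closed formula and an optimal strategy, in any dimension, for the claim at hand. In Theorem \ref{rates} conditional full support fails. There the super-replication price converges to the frictionless price although every risky asset carries costs, and we know of no earlier sharp rate for such a convergence. Hedging with one risky asset under a single measure leads to the order $\eps^{2/3}$ \cite{WW,KM}. Related robust problems are treated by Chau and R\'asonyi \cite{CR} (existence of optimizers with costs), H\"olzermann \cite{H} (stochastic rates without costs), and Shen, Pelsser and Schotman \cite{SPS} (numerical hedging of long liabilities).

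Several of our tools are borrowed. Upper bounds on the value use consistent price systems \cite{JK}, and one argument adapts the binary walk of \cite{GRS}. Mixtures of switching strategies appear in \cite{Si}, and our passage to the limit is a simple case of the superposition principle, cf.\ \cite{ALS}. The robustness of gamma hedging without costs is studied in \cite{AI}. Our hedge combines a small positive gamma with Abel--Goncharov interpolation \cite{D} at nodes which follow the market on different scales.

\section{Model description}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$ and let $(\mathcal F_t)_{0\le t\le T}$ be its augmented filtration. The bank account $S^0=B$, with $B_0=1$, and $m$ risky assets satisfy
\[
\begin{cases}
dB_t=r_tB_t\,dt,\\
dS^i_t=S^i_t\,[r_t\,dt+\sigma_i(t)\,dW^0_t],\qquad i=1,\dots,m,\\
dr_t=(b_t-\kappa_tr_t)\,dt+a_t\,dW_t,
\end{cases}
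\]
where $dW^0_t=dW_t+\lambda_t^{\top}dt$. All coefficients are deterministic and continuous, and $\sigma_i,a,\lambda$ are row vectors. We put $\sigma_0=0$ and write $\Sigma_t$ for the matrix with rows $\sigma_1(t),\dots,\sigma_m(t)$. Define
\[
D(t,s)=\int_t^se^{-\int_t^u\kappa_l\,dl}\,du,\qquad \sigma_*(t)=-D(t,T)a_t,\qquad \eta^*=\sigma_*-\lambda .
\]
By the stochastic Fubini theorem, $\int_0^Tr\,dt+\int_0^T\sigma_*\,dW^0$ is deterministic. Hence there is a constant $N_0>0$ such that
\begin{equation}\label{bond}
N_t=N_0B_t\,\mathcal E\Big(\int\sigma_*\,dW^0\Big)_t\quad\text{satisfies}\quad N_T=1 .
\end{equation}
This is the frictionless price of the $T$-bond.

Each risky asset is bought at $e^{\eps}S^i$ and sold at $e^{-\eps}S^i$. A strategy is an adapted c\`adl\`ag process $\varphi=(\varphi^0,\dots,\varphi^m)$ of finite variation, giving the numbers of units held, with $\varphi_{0-}=(x,0,\dots,0)$ and $x>0$. Let $\varphi^{i,\uparrow}$ and $\varphi^{i,\downarrow}$ be the cumulative purchases and sales. We call $\varphi$ admissible if
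\begin{equation}\label{sf}
B\,d\varphi^0+\sum_{i=1}^mS^i\big(e^{\eps}d\varphi^{i,\uparrow}-e^{-\eps}d\varphi^{i,\downarrow}\big)\le0
\end{equation}
as measures on $[0,T]$, and if the liquidation value
\[
X_t=\varphi^0_tB_t+\sum_{i=1}^mS^i_t\big(e^{-\eps}(\varphi^i_t)^+-e^{\eps}(\varphi^i_t)^-\big)
\]
is nonnegative for all $t$.

As in \cite{Z}, the market chooses a probability measure $Q^\eta\sim P$ with square integrable density $\mathcal E(\int\eta\,dW)_T$. Let $\mathcal M_\infty$ be the class of all such progressively measurable $\eta$, and let $\mathcal M_R$ consist of those with $|\eta|\le R$. We take $U(x)=x^\gamma/\gamma$ with $0<\gamma<1$, and define the certainty equivalent $G$ and the loss $\Lambda$ by
\[
U\big(G(\eps,R)\big)=\sup_{\varphi}\inf_{\eta\in\mathcal M_R}\E^\eta U(X_T),\qquad G(\eps,R)=\frac{x}{N_0}\,e^{-\Lambda(\eps,R)} .
\]
Here $x/N_0$ is the certainty equivalent without costs, provided that $N$ can be replicated and $|\eta^*|\le R$. Indeed, replication yields this amount surely. Nothing better is possible, by Jensen's inequality, because $X/N$ is a supermartingale under $Q^{\eta^*}$.

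\section{The solution}

We begin with the standard facts on which our upper bounds rest. A vector $s\in(0,\infty)^m$ is said to lie \emph{in the spread} at time $t$ if $|\log(s^iB_t/S^i_t)|\le\eps$ for all $i$. We write $V_t(s)=\varphi^0_t+\sum_{i\ge1}\varphi^i_ts^i$.

\begin{lem}[Verification Lemma]\label{ver}
Let $\varphi$ be admissible.
\begin{enumerate}
\item[(a)] $\inf_{\eta\in\mathcal M_\infty}\E^\eta U(X_T)=U(\essinf X_T)$.
\item[(b)] If, on a given path, a constant vector $s$ lies in the spread on $[t_1,t_2]$, then $V_t(s)$ is nonincreasing and $X_t/B_t\le V_t(s)$ there. If $t_1=0$, then $V_0(s)\le x$.
\item[(c)] If $Q\sim P$ and a continuous $Q$-local martingale $\tilde S$ lies in the spread at all times, then $\E^Q[X_T/B_T]\le x$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), take $\xi\in(0,1)$ and $A=\{X_T<\essinf X_T+\xi\}$. The density $(1-\xi)1_A/P(A)+\xi c/(1+U(X_T))$, with $c$ a normalizing constant, is bounded and strictly positive. By martingale representation it comes from some $\eta\in\mathcal M_\infty$. Letting $\xi\to0$ gives one inequality, and the other is trivial. Part (b) follows directly from \eqref{sf}. In (c), integration by parts and \eqref{sf} give
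\[
0\le X_t/B_t\le V_t(\tilde S_t)\le x+\sum_{i\ge1}\int_0^t\varphi^i_{u-}\,d\tilde S^i_u .
\]
The right side is a nonnegative local martingale, hence a supermartingale.
\end{proof}

For the rest of this section we work in the market of \cite{Z}: $m=n$ and every $\Sigma_t$ is invertible. The saddle point found there is $(p,\eta^*)$, with portfolio weights $p_t=\sigma_*(t)\Sigma_t^{-1}$. Note that $p$ is continuous and $p_T=0$. Put
\[
g_t=\frac12\Big(\sum_{i=1}^np^i_t|\sigma_i(t)|^2-|p_t\Sigma_t|^2\Big),\qquad
\ell=\sum_{i=1}^n\big(|p^i_0|+\operatorname{Var}_{[0,T]}p^i\big),
\]
where $\operatorname{Var}$ denotes total variation. With $L^i_t=\log(S^i_t/(S^i_0B_t))$, formula \eqref{bond} becomes
\begin{equation}\label{BT}
B_T=\frac1{N_0}\exp\Big(-\int_0^Tg\,dt-\int_0^Tp\,dL\Big).
\end{equation}

We shall use the following support property. Let $s<t$ and $\xi>0$, and let $\psi\colon[s,t]\to\mathbb R^n$ be continuous and piecewise $C^1$ with $\psi_s=0$. Then the event
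\begin{equation}\label{support}
\Big\{\sup_{s\le u\le t}|L_u-L_s-\psi_u|_\infty<\xi,\quad\Big|\int_s^tp\,dL-\int_s^tp\,d\psi\Big|<\xi\Big\}
\end{equation}
is independent of $\mathcal F_s$ and has positive probability. Indeed, $\Sigma$ is invertible, so a Cameron--Martin shift reduces positivity to the fact that a centred Gaussian measure on a separable Banach space charges every ball around zero.

\begin{thm}\label{exact}
Let $m=n$, let every $\Sigma_t$ be invertible, and let $\eps>0$. Suppose that
\begin{equation}\label{simplex}
\ell<\infty,\qquad p^i_t\ge0,\qquad\sum_{j=1}^np^j_t\le1\qquad\text{for all $i$ and $t$}.
\end{equation}
Then an optimal strategy exists and
\begin{equation}\label{formula}
G(\eps,\infty)=\frac{x}{N_0}\exp\Big(-\int_0^Tg_t\,dt-\eps\ell\Big).
\end{equation}
If \eqref{simplex} fails, then $G(\eps,\infty)=0$.
\end{thm}

\begin{proof}
By Lemma \ref{ver}(a), $G(\eps,\infty)=\sup_\varphi\essinf X_T$.

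\emph{Step 1: the upper bound.} Let $\psi\in C^1([0,T];(-\eps,\eps)^n)$. Consider the event \eqref{support} on $[0,T]$ for the path $\psi-\psi_0$. If $\xi$ is small, then on this event the constant vector $(S^i_0e^{-\psi^i_0})_i$ stays in the spread, so $X_T\le xB_T$. Using \eqref{BT} and letting $\xi\to0$, we get
\[
\essinf X_T\le\frac{x}{N_0}\exp\Big(-\int_0^Tg\,dt-\int_0^Tp\,d\psi\Big).
\]
If $\ell<\infty$, then $\int p^i\,d\psi^i=-p^i_0\psi^i_0-\int\psi^i\,dp^i$, so the supremum of $\int p\,d\psi$ over $\psi$ is $\eps\ell$. If $\ell=\infty$, the supremum is infinite, since otherwise the distributional derivative of $p$ would be a finite measure. This proves ``$\le$'' in \eqref{formula}, and it proves $G=0$ when $\ell=\infty$.

\emph{Step 2: weights outside the simplex.} Suppose that $p$ leaves the simplex. Then there are a set $I\subset\{1,\dots,n\}$ and a nondegenerate compact interval $J\subset(0,T)$ on which $\bar p(t)=\sum_{i\in I}p^i_t\notin[0,1]$. Let $h=\eps/4$, and choose $w_\pm>0$ with $w_++w_-=w_+e^h+w_-e^{-h}=1$. Powers with exponent outside $[0,1]$ are strictly convex, so for some $\rho>1$
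\begin{equation}\label{convex}
w_+e^{h\bar p(t)}+w_-e^{-h\bar p(t)}\ge\rho,\qquad t\in J .
\end{equation}
Fix $t_1<\dots<t_K$ in $J$, and put $t_{K+1}=T$ and $\xi=\eps/(4(K+1))$. Write $s(\mu)=(S_0^ie^{\mu^i})_i$. For $k=0,\dots,K$ we construct a deterministic vector $\mu_k$, a number $c_k$ and an event $A_k\in\mathcal F_{t_{k+1}}$ of positive probability on which
\begin{gather*}
|L_{t_{k+1}}-\mu_k|_\infty\le(k+1)\xi,\qquad\int_0^{t_{k+1}}p\,dL\ge c_k-2(k+1)\xi,\\
V_{t_{k+1}}(s(\mu_k))\le x\rho^{-k}e^{c_k}.
\end{gather*}
For $k=0$ take $\mu_0=0$, $c_0=0$ and the event \eqref{support} on $[0,t_1]$ with $\psi=0$.

Given the objects with index $k-1$, let $\mu^\pm=\mu_{k-1}\pm h1_I$ and $c^\pm=c_{k-1}\pm h\bar p(t_k)$. Since $V_t$ is affine,
\[
w_+V_{t_k}(s(\mu^+))+w_-V_{t_k}(s(\mu^-))=V_{t_k}(s(\mu_{k-1})).
\]
By \eqref{convex}, at each point of $A_{k-1}$ one of the two inequalities $V_{t_k}(s(\mu^\pm))\le x\rho^{-k}e^{c^\pm}$ holds. Choose a sign for which it holds on a subset of positive probability, and define $\mu_k,c_k$ with that sign. Let $\psi$ move linearly from $0$ to $\mu_k-\mu_{k-1}$ just after $t_k$ and then stay constant. We make the move so fast that $\int p\,d\psi\ge c_k-c_{k-1}-\xi$. Let $A_k$ be the intersection of the chosen subset with the event \eqref{support} on $[t_k,t_{k+1}]$. On $A_k$ we have $|L-\mu_k|_\infty\le\eps/2$ throughout this interval, so Lemma \ref{ver}(b) completes the induction.

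On $A_K$, Lemma \ref{ver}(b) and \eqref{BT} give
\[
X_T\le\frac{x}{N_0}\,\rho^{-K}\exp\Big(\frac\eps2-\int_0^Tg\,dt\Big).
\]
As $K$ is arbitrary, $\essinf X_T=0$.

\emph{Step 3: an optimal strategy.} Assume \eqref{simplex}. A \emph{schedule} $\tau$ is a list of $k=k(\tau)\ge0$ triples $(i_l,s_l,t_l)$, with $i_l\in\{1,\dots,n\}$ and $0\le s_1\le t_1\le s_2\le\dots\le t_k\le T$. Schedules with a given $k$ form a compact set, and we give the space of all schedules the disjoint union topology. Let $\varphi^\tau$ be the strategy which starts with capital $1$, keeps everything in asset $i_l$ from $s_l$ to $t_l$, and otherwise uses the bank account. Its final wealth is $B_Te^{\Psi(\tau)}$, where
\[
\Psi(\tau)=\sum_{l=1}^k\big(L^{i_l}_{t_l}-L^{i_l}_{s_l}-2\eps\big).
\]
For each continuous path of $L$, the function $\Psi$ is continuous. It is also bounded above, together with its partial sums. Indeed, by uniform continuity a term is positive only if $t_l-s_l$ exceeds a positive number depending on the path alone.

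Take a partition $0=u_0<\dots<u_K=T$ and put $p^0=1-\sum_{i\ge1}p^i$. On an auxiliary space, let $Y_0,\dots,Y_K$ be a Markov chain in $\{0,\dots,n\}$ such that $Y_l$ has law $(p^i_{u_l})_i$ and consecutive variables are maximally coupled. Then $Y_K=0$, and the mean of $|1_{\{Y_l=i\}}-1_{\{Y_{l-1}=i\}}|$ is $|p^i_{u_l}-p^i_{u_{l-1}}|$. Holding asset $Y_l$ on $[u_l,u_{l+1})$ defines a random schedule, with one triple for each maximal stay in a risky asset. Its law $\pi_K$ satisfies
\[
\int2k\,d\pi_K\le\ell,\qquad\int\Psi\,d\pi_K\ge\sum_{l<K}p_{u_l}(L_{u_{l+1}}-L_{u_l})-\eps\ell .
\]
The first bound gives tightness. Let $\pi$ be a weak limit along partitions with mesh tending to zero. It does not depend on $L$. By the portmanteau theorem, $\int2k\,d\pi\le\ell$ and, for every continuous path,
\[
\int\Psi\,d\pi\ge\int_0^Tp\,dL-\eps\ell .
\]

Set $\varphi=x\int\varphi^\tau\,\pi(d\tau)$. On each path the holdings $\varphi^\tau$ are bounded uniformly in $\tau$, and their variation is at most a constant times $k(\tau)$. So $\varphi$ is adapted, c\`adl\`ag, nonnegative and of finite variation. Condition \eqref{sf} is preserved by mixing, because netting purchases against sales only lowers the cost. Finally, Jensen's inequality gives
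\[
X_T=xB_T\int e^{\Psi}d\pi\ge xB_T\exp\Big(\int_0^Tp\,dL-\eps\ell\Big),
\]
and by \eqref{BT} this is the right side of \eqref{formula}.
\end{proof}

\noindent{\bf The stock--bond example.} In the example of \cite{Z} the risky assets are a stock and a Vasicek bond with maturity $T'>T$. Let $a$ be the constant volatility of $r$, and let $d(s)=(1-e^{-\kappa s})/\kappa$. The stock has weight zero, and the bond has the decreasing weight $w_t=d(T-t)/d(T'-t)$. Hence $g_t=\frac12a^2d(T-t)\,e^{-\kappa(T-t)}d(T'-T)$, and
\[
\Lambda(\eps,\infty)=\frac{a^2}{4}\,d(T)^2\,d(T'-T)+2\eps\,\frac{d(T)}{d(T')} .
\]
It is optimal to spend $w_0x$ on the bond and to sell it on a fixed timetable, keeping the fraction $w_t/w_0$ of the units at time $t$. For $a=0.02$, $\kappa=0.05$, $T=20$ and $T'=30$, the first term is about $0.126$. An arbitrarily small spread then removes almost $12\%$ of the guaranteed wealth.

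\section{Redundant bonds, with and without restrictions on uncertainty}

We now take $n=1$ and $m\ge2$, and make the following assumption.
\begin{enumerate}
\item[(A)] The functions $a,\sigma_1,\dots,\sigma_m$ are $C^1$. For every $t\in[0,T]$ the numbers $0=\sigma_0,\sigma_1(t),\dots,\sigma_m(t)$ are distinct. The function $\Pi(t)=\prod_{i=0}^m(\sigma_*(t)-\sigma_i(t))$ is not identically zero.
\end{enumerate}
A bond with maturity $T_i$ has volatility $-a_tD(t,T_i)$. So (A) holds for bonds with maturities $T<T_1<\dots<T_m$ whenever $a$ is $C^1$ and never vanishes.

\begin{thm}\label{rates}
Let $n=1$ and $m\ge2$, assume {\rm(A)}, and fix $R_0>\max_t|\eta^*_t|$. Put
\[
\delta(\eps,R)=\eps^{1-2^{-m}}\min(R,1/\eps)^{2^{-m}} .
\]
There are $c,C,\eps_0>0$ such that
\[
c\,\delta(\eps,R)\le\Lambda(\eps,R)\le C\,\delta(\eps,R)\qquad\text{for all }\ 0<\eps\le\eps_0,\quad R_0\le R\le\infty .
\]
In particular, the loss has order $\eps^{1-2^{1-m}}$ for $R=\infty$, and order $\eps^{1-2^{-m}}$ for each fixed finite $R\ge R_0$.
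\end{thm}

The two inequalities are proved in the next two propositions, which give a strategy for each player. Constants depend only on the model, $\gamma$ and $R_0$.

For the investor, the idea is to cancel the $j$-th sensitivity of the hedging error with a lag $h_j$, where $h_{j+1}=\sqrt{h_j}$. The market can force arbitrarily many oscillations at each of these scales. We pay for them with $m$ small convex positions, one rebalanced at each scale.

\begin{prop}
Under the assumptions of Theorem \ref{rates}, $\Lambda\le C\delta$ for all small $\eps$, uniformly in $R\in[R_0,\infty]$.
\end{prop}

\begin{proof}
Let $K\ge1$ be a constant to be chosen, and put
\[
h_1=\max\big(K\eps,\sqrt{\eps/R}\big),\qquad h_{j+1}=\sqrt{h_j}\quad(j<m),\qquad\beta=\frac{K^2\eps}{h_m}.
\]
Then $\beta\le K^2\delta$. In this proof $C$ does not depend on $K$, and $\eps$ is small in terms of $K$, uniformly in $R$. In particular $h_1\le\dots\le h_m$, $h_1^2\le C\eps$, $K^2h_m\le1$ and $\beta\le1$.

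Set $Z=W-\int\eta^*dt$, $\alpha_i=\sigma_i-\sigma_*$ and $\hat S^i=S^i/N$. Then $d\hat S^i=\alpha_i\hat S^i\,dZ$ for $i=0,\dots,m$. Let $z_j=Z-A_j$ be the Skorokhod reflection of $Z$ in $[-h_j,h_j]$, see \cite{KLRS}. The process $A_j$ is continuous, adapted and of finite variation. It increases only when $z_j=h_j$ and decreases only when $z_j=-h_j$. Define
\[
dH=dt+\sum_{j=1}^mh_j\,|dA_j|,\qquad H_0=0 .
\]

\emph{Step 1: the portfolio.} We encode a portfolio with values $v_0,\dots,v_m$, in units of $N_t$, by the exponential sum $F(u)=\sum_iv_ie^{\alpha_i(t)u}$, and write $\|F\|=\sum_i|v_i|$. Primes denote derivatives in $u$. For $z\in\mathbb R^m$ near zero, let $f=f(t,z;\cdot)$ and $q=q(t;\cdot)$ be the sums determined by
\begin{gather}
f(-z_1)=1,\qquad f^{(j)}(-z_j)=0\quad(1\le j\le m),\label{interp}\\
q^{(j)}(0)=1_{\{j=2\}}\quad(0\le j\le m).\notag
\end{gather}
At $z=0$ both systems have the Vandermonde matrix of the distinct numbers $\alpha_i(t)$. They are therefore uniformly invertible for small $z$. The coefficients are $C^1$ in $t$ and smooth in $z$, with bounded derivatives. Let $v_i(t,z)$ be the coefficients of
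\[
F(t,z;u)=f(t,z;u)+\beta\sum_{j=1}^mq(t;u+z_j).
\]
Adding $s$ to every $z_j$ has the same effect on $F$ as adding $s$ to $u$, so it multiplies $v_i$ by $e^{\alpha_is}$. Write $\partial_j=\partial/\partial z_j$. It\^o's formula now shows that $\psi^i=v_i(t,z(t))/\hat S^i$ has finite variation, with
\begin{equation}\label{trade}
\hat S^id\psi^i=dv_i-\alpha_iv_i\,dZ=\big(\partial_tv_i+\tfrac12\alpha_i^2v_i\big)dt-\sum_j\partial_jv_i\,dA_j .
\end{equation}

\emph{Step 2: interpolation estimates.} Let $|z_j|\le h_j$ for all $j$. We claim that
\begin{equation}\label{cascade}
\sup_{|u|\le h_j}|f^{(j+1)}(u)|\le C\,\frac{h_j}{h_m},\qquad 1\le j\le m .
\end{equation}
This is clear for $j=m$. For $j<m$, the function $f^{(j+1)}$ has a zero in $[-h_{j+1},h_{j+1}]$. By downward induction it is bounded there by $Ch_{j+1}^2/h_m=Ch_j/h_m$, which proves the claim. Integrating twice more from $-z_1$ gives $|f'(0)|\le Ch_1^2/h_m$ and $|f(0)-1|\le Ch_1^3/h_m$. Also $\beta|q(z_j)|\le C\beta h_m^2\le C\eps$. Thus
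\begin{equation}\label{level}
|f'(0)|\le C\,\frac{h_1^2}{h_m},\qquad|f(0)-1|+|F(0)-1|\le C\eps,\qquad\|F\|\le C .
\end{equation}

Differentiating \eqref{interp} in $z_j$, and using $f'(-z_1)=0$, we obtain
\[
(\partial_jf)(-z_1)=0,\qquad(\partial_jf)^{(l)}(-z_l)=1_{\{l=j\}}f^{(j+1)}(-z_j)\quad(1\le l\le m).
\]
Similarly $(\partial_tf)(-z_1)=0$. Uniform invertibility, \eqref{cascade} and the mean value theorem yield
\begin{equation}\label{deriv}
\|\partial_jf\|\le C\,\frac{h_j}{h_m},\qquad|\partial_jf(0)|\le C\,\frac{h_1h_j}{h_m},\qquad|\partial_tf(0)|\le Ch_1 .
\end{equation}

\emph{Step 3: financing the trades.} Define the turnover $\Xi$ and the net purchases $\Theta$, both starting at zero, by
\[
d\Xi=\sum_{i=0}^m\hat S^i|d\psi^i|,\qquad d\Theta=\sum_{i=0}^m\hat S^id\psi^i .
\]
Recall that $\eps/h_m=\beta/K^2$ and $\eps\le h_j/K$. By \eqref{trade} and \eqref{deriv},
\begin{equation}\label{turnover}
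\eps\,d\Xi\le C\eps\,dt+C\eps\sum_j\Big(\frac{h_j}{h_m}+\beta\Big)|dA_j|\le\frac{C\beta}{K}\,dH .
\end{equation}
Split $\Theta=\Theta^f+\Theta^q$ according to the two parts of $F$. Since $q'(u)=u+O(u^2)$,
\begin{align}
d\Theta^q&=\beta\sum_j\Big[\big(\partial_tq+\tfrac12q''\big)(z_j)\,dt-q'(z_j)\,dA_j\Big]\le C\beta\,dt-\frac\beta2\,dH,\label{thq}\\
d\Theta^f&=d[f(0)]-f'(0)\,dZ\notag\\
&=\big(\partial_tf(0)+\tfrac12f''(0)\big)dt-\sum_j\partial_jf(0)\,dA_j .\label{thf}
\end{align}

The investor holds $\varphi=\zeta\psi$, where
\[
\zeta_t=\frac{x}{N_0}\exp\big(-C_1\eps-\Theta_t-C_1\eps\,\Xi_t\big).
\]
We have $|d\Theta|\le d\Xi$. So if $C_1\eps\le1$, then \eqref{level} gives $\sum_i\hat S^i|d\varphi^i|\le C\zeta\,d\Xi$ and
\[
\sum_i\hat S^id\varphi^i=\zeta\big[d\Theta-F(0)(d\Theta+C_1\eps\,d\Xi)\big]\le\Big(C-\frac{C_1}2\Big)\eps\zeta\,d\Xi .
\]
Costs are at most $2\eps$ times turnover. Hence \eqref{sf} holds on $(0,T]$ for a large constant $C_1$ independent of $K$. By \eqref{level}, for large $C_1$ the initial purchase costs at most $x$. Moreover $X_t\ge(1-C\eps)\zeta_tN_t>0$. So $\varphi$ is admissible, and \eqref{turnover} and \eqref{thq} give
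\begin{equation}\label{wealth}
\log\frac{N_0X_T}{x}\ge-C\beta-\Theta^f_T+\Big(\frac12-\frac CK\Big)\beta H_T .
\end{equation}

\emph{Step 4: conclusion.} Suppose first that $h_1=K\eps$, which includes $R=\infty$. The second expression in \eqref{thf}, together with \eqref{cascade} and \eqref{deriv}, gives
\[
|\Theta^f_T|\le C\,\frac{h_1}{h_m}H_T=\frac{C\beta}KH_T .
\]
For $K$ large, \eqref{wealth} yields $X_T\ge(x/N_0)e^{-C\beta}$ almost surely.

Otherwise $h_1^2=\eps/R$, and \eqref{level} gives $|f'(0)|\le C\beta/R$. Under $Q^\eta$ with $\eta\in\mathcal M_R$, the drift of $Z$ is bounded by $2R$. The first expression in \eqref{thf} then gives $\E^\eta\Theta^f_T\le C\beta$. For $K$ large we conclude that $\E^\eta\log(N_0X_T/x)\ge-C\beta$.

By Jensen's inequality, in both cases $\Lambda\le C\beta\le CK^2\delta$.
\end{proof}

For the market, we construct a price system in the spread from a chain of bounded diffusions. The volatility of each diffusion supplies the mean reversion of the next. The last volatility produces a drift which vanishes for every traded asset, but not for the $T$-bond.

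\begin{prop}
Under the assumptions of Theorem \ref{rates}, $\Lambda\ge c\delta$ for all small $\eps$, uniformly in $R\in[R_0,\infty]$.
\end{prop}

\begin{proof}
The loss is nondecreasing in $R$, so we may assume $R_0\le R\le1/\eps$. We shall choose first $\vartheta\in(0,\frac12]$, then $K\ge1$, and then take $\eps$ small. The constants $C$ depend on neither $\vartheta$ nor $K$. Put
\[
k_1=R/\eps,\qquad k_{j+1}=\sqrt{k_j/K}\quad(1\le j\le m).
\]
For small $\eps$ we have $k_1\ge\dots\ge k_{m+1}\ge1$, and
\begin{equation}\label{ks}
\eps k_2\le1,\qquad(\eps k_3)^2\le\eps,\qquad\eps k_{m+1}\ge\delta/K .
\end{equation}

\emph{Step 1: the chain.} Set $y_0=0$ and $y_{m+1}(t)=\Pi(t)/\max|\Pi|$. As functions of $t$ and $y_1,\dots,y_m\in[-1,1]$, define
\begin{gather*}
\nu_j=\vartheta\eps k_{j+1}y_{j+1}(1-y_j^2)\qquad(0\le j\le m),\\
\tilde\nu_0=\nu_0,\qquad\tilde\nu_1=(1+\tfrac12\nu_1)\nu_1,\qquad\tilde\nu_j=(1+\nu_1)\nu_j\quad(j\ge2).
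\end{gather*}
By \eqref{ks}, we have $|\nu_0|\le\vartheta R$, $|\nu_1|\le\vartheta$, and $|\nu_j|\le\vartheta\sqrt\eps$ for $j\ge2$. With $d\tilde W=dW^0-\nu_0\,dt$, consider the system
\begin{equation}\label{chain}
\vartheta\eps\,dy_j=\nu_j\,d\tilde W-(\tilde\nu_{j-1}+\sigma_j\tilde\nu_j)\,dt,\qquad y_j(0)=0,\quad1\le j\le m .
\end{equation}
Its coefficients are polynomial in $y$, so it has a strong solution up to the exit time from $(-1,1)^m$. Inside this cube,
\begin{equation}\label{revert}
\frac{\tilde\nu_{j-1}}{\vartheta\eps}=\omega_jy_j,\qquad\text{where }\omega_j\text{ is bounded and }\ \omega_j\ge\tfrac12k_j(1-y_{j-1}^2).
\end{equation}
All other terms of \eqref{chain} contain the factor $1-y_j^2$. Hence each of the processes $u=1\pm y_j$ solves an equation $du=u(\chi\,dt+\chi'dW)+\omega_j\,dt$ with bounded $\chi,\chi'$. As $\omega_j\ge0$, it dominates a positive stochastic exponential. So the solution never leaves the cube.

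\emph{Step 2: prices in the spread.} Let $P_j(t,s)=\prod_{i=0}^{j-1}(s-\sigma_i(t))$ for $1\le j\le m+1$. Then $P_1=s$ and $sP_j=P_{j+1}+\sigma_jP_j$. Let $\sigma$ be any of the functions $\sigma_1,\dots,\sigma_m,\sigma_*$, and write $P^\sigma_j=P_j(t,\sigma(t))$. Define
\[
M^\sigma=\mathcal E\Big(\int\sigma\,dW^0\Big)\exp\Big(\vartheta\eps\sum_{j=1}^my_jP_j^\sigma\Big),\qquad\nu^\sigma=\sum_{j=1}^m\nu_jP^\sigma_j,
\]
and $\bar\nu^\sigma=\nu^\sigma-\nu_1\sigma$. The definition of $\tilde\nu_j$ gives the identity
\[
\sigma\nu^\sigma+\tfrac12(\nu^\sigma)^2=\sum_{j=1}^m\tilde\nu_j\big(P^\sigma_{j+1}+\sigma_jP^\sigma_j\big)+\tfrac12(\bar\nu^\sigma)^2 .
\]
By It\^o's formula, the drift of $dM^\sigma/M^\sigma$ relative to $\tilde W$ is
\[
\sigma\nu_0+\sigma\nu^\sigma+\tfrac12(\nu^\sigma)^2-\sum_{j=1}^m(\tilde\nu_{j-1}+\sigma_j\tilde\nu_j)P^\sigma_j+\vartheta\eps\sum_{j=1}^my_j\frac{dP^\sigma_j}{dt}.
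\]
Since $\sigma\nu_0=\tilde\nu_0P_1^\sigma$, the sums telescope, and we get
\begin{equation}\label{drift}
\frac{dM^\sigma}{M^\sigma}=(\sigma+\nu^\sigma)\,d\tilde W+\big(\tilde\nu_mP^\sigma_{m+1}+\rho^\sigma\big)dt .
\end{equation}
Here $\rho^\sigma=\frac12(\bar\nu^\sigma)^2+\vartheta\eps\sum_jy_j\,dP_j^\sigma/dt$, so $|\rho^\sigma|\le C\vartheta\eps$.

Under $\tilde Q=Q^{\nu_0-\lambda}$ the process $\tilde W$ is a Brownian motion. For traded assets $P^{\sigma_i}_{m+1}=0$, so the processes $\tilde S^i=S^i_0M^{\sigma_i}\exp(-\int\rho^{\sigma_i}dt)$ are $\tilde Q$-martingales. They satisfy $|\log(\tilde S^iB/S^i)|\le C\vartheta\eps$, and thus lie in the spread if $\vartheta$ is small. By Lemma \ref{ver}(c), $\E^{\tilde Q}[X_T/B_T]\le x$ for every admissible strategy.

\emph{Step 3: the measure chosen by the market.} Let $\hat\eta=\eta^*+\nu_0+\nu^{\sigma_*}$. Then $|\hat\eta-\eta^*|\le\vartheta(R+C)$. Since $R\ge R_0>\max|\eta^*|$, we can fix $\vartheta$, independently of $R$, so that also $\hat\eta\in\mathcal M_R$. We have
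\[
\frac{dQ^{\hat\eta}}{d\tilde Q}=\mathcal E\Big(\int(\sigma_*+\nu^{\sigma_*})\,d\tilde W\Big)_T .
\]
Now \eqref{bond} and \eqref{drift} with $\sigma=\sigma_*$ give $1/B_T\ge N_0e^{I-C\eps}\,dQ^{\hat\eta}/d\tilde Q$, where
\[
I=\int_0^T\tilde\nu_m\Pi\,dt=\frac{\vartheta\eps k_{m+1}}{\max|\Pi|}\int_0^T(1+\nu_1)(1-y_m^2)\,\Pi^2\,dt .
\]
Therefore $\E^{\hat\eta}[X_Te^I]\le(x/N_0)e^{C\eps}$. Note that $0\le I\le C\sqrt\eps$. We apply H\"older's inequality and the bound $e^{-s}\le1-s/2$ on $[0,1]$. For small $\eps$ this gives
\[
\big(\E^{\hat\eta}X_T^\gamma\big)^{1/\gamma}\le\E^{\hat\eta}[X_Te^I]\,\Big(\E^{\hat\eta}e^{-\frac{\gamma I}{1-\gamma}}\Big)^{\frac{1-\gamma}\gamma}\le\frac x{N_0}\exp\Big(C\eps-\frac12\E^{\hat\eta}I\Big).
\]
The strategy was arbitrary, so $\Lambda\ge\frac12\E^{\hat\eta}I-C\eps$.

\emph{Step 4: the size of $I$.} Under $Q^{\hat\eta}$ the drift of $\tilde W$ is bounded by $C$. It\^o's formula, \eqref{chain} and \eqref{revert} give
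\[
0\le\E^{\hat\eta}y_j(T)^2\le-k_j\,\E^{\hat\eta}\!\int_0^Ty_j^2(1-y_{j-1}^2)\,dt+Ck_{j+1}^2 .
\]
We have $k_{j+1}^2/k_j=1/K$ and $y_j^2\le y_j^2(1-y_{j-1}^2)+y_{j-1}^2$. Starting from $y_0=0$, induction yields $\E^{\hat\eta}\int_0^Ty_m^2\,dt\le C/K$. As $\Pi\not\equiv0$, we can fix $K$ so large that
\[
\E^{\hat\eta}\int_0^T(1-y_m^2)\,\Pi^2dt\ge\frac12\int_0^T\Pi^2dt>0 .
\]
By \eqref{ks}, it follows that $\E^{\hat\eta}I\ge c'\delta$ for some $c'>0$. Finally, $\delta/\eps\ge(R_0/\eps)^{2^{-m}}\to\infty$, so the term $C\eps$ is negligible uniformly in $R$.
\end{proof}

\noindent{\bf Concluding remarks.} By Lemma \ref{ver}(a) and homogeneity, $N_0e^{\Lambda(\eps,\infty)}$ is the super-replication price of the $T$-bond. With one longer bond it stays bounded away from $N_0$ as $\eps\to0$. With $m\ge2$ longer bonds, under (A), it exceeds $N_0$ by an amount of order $\eps^{1-2^{1-m}}$. Drift distortions of size $1/\eps$ already force a loss of this order. Theorem \ref{rates} does not identify the leading constants, and we have not treated redundant assets driven by several factors.

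\begin{thebibliography}{99}

\bibitem{ALS} E. Abedi, Z. Li and T. Schultz, \emph{Absolutely continuous and BV-curves in 1-Wasserstein spaces}, Calc. Var. Partial Differential Equations 63 (2024).

\bibitem{AI} J. Armstrong and A. Ionescu, \emph{Gamma hedging and rough paths}, arXiv preprint, 2023.

\bibitem{BB} I. Bentahar and B. Bouchard, \emph{Explicit characterization of the super-replication strategy in financial markets with partial transaction costs}, arXiv:math/0412247.

\bibitem{BT} B. Bouchard and N. Touzi, \emph{Explicit solution to the multivariate super-replication problem under transaction costs}, Ann. Appl. Probab. 10 (2000).

\bibitem{CR} H. N. Chau and M. R\'asonyi, \emph{Robust utility maximization in markets with transaction costs}, arXiv:1803.04213.

\bibitem{D} P. J. Davis, \emph{Interpolation and Approximation}, Blaisdell, New York, 1963.

\bibitem{DS} Y. Dolinsky and H. M. Soner, \emph{Convex duality with transaction costs}, Math. Oper. Res. 42 (2017); arXiv:1502.01735.

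\bibitem{FS} R. Fernholz and B. Shay, \emph{Stochastic portfolio theory and stock market equilibrium}, J. Finance 37 (1982).

\bibitem{GRS} P. Guasoni, M. R\'asonyi and W. Schachermayer, \emph{Consistent price systems and face-lifting pricing under transaction costs}, Ann. Appl. Probab. 18 (2008).

\bibitem{H} J. H\"olzermann, \emph{Optimal investment with stochastic interest rates and ambiguity}, arXiv:2306.13343.

\bibitem{JK} E. Jouini and H. Kallal, \emph{Martingales and arbitrage in securities markets with transaction costs}, J. Econom. Theory 66 (1995).

\bibitem{KM} J. Kallsen and J. Muhle-Karbe, \emph{Option pricing and hedging with small transaction costs}, Math. Finance 25 (2015); arXiv:1209.2555.

\bibitem{KLRS} {\L}. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, \emph{An explicit formula for the Skorokhod map on $[0,a]$}, Ann. Probab. 35 (2007).

\bibitem{SPS} S. Shen, A. Pelsser and P. Schotman, \emph{Robust long-term interest rate risk hedging in incomplete bond markets}, J. Pension Econ. Finance, published online 2020.

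\bibitem{Si} Y. Singer, \emph{Switching portfolios}, Int. J. Neural Systems 8 (1997).

\bibitem{SSC} H. M. Soner, S. E. Shreve and J. Cvitani\'c, \emph{There is no nontrivial hedging portfolio for option pricing with transaction costs}, Ann. Appl. Probab. 5 (1995).

\bibitem{WW} A. E. Whalley and P. Wilmott, \emph{An asymptotic analysis of an optimal hedging model for option pricing with transaction costs}, Math. Finance 7 (1997).

\bibitem{Z} D. Zawisza, \emph{A note on the worst case approach for a market with a stochastic interest rate}, Appl. Math. (Warsaw) 45 (2018), 151--160; arXiv:2001.01998.

\end{thebibliography}

\end{document}
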